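# D-MLF: Distributed Filtering of Mixing Nonlinear Systems at the Optimal Rate in the Sampling Period with One-Bit Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $K$ sensors with diameter $D$ samples a Markov signal with period $T_s$ and exchanges $B\ge1$ bits per link and sample. We construct a distributed multilevel filter (D-MLF) for a bounded function of the signal. Its mean squared error exceeds that of the centralized Bayes estimator by at most a constant times $(D+B^{-1}\log K)T_s$, at every sensor and at all times. We assume reliable static links, shared randomness, conditionally independent observations with a bounded total Rényi information rate, a uniformly mixing signal, and predictions that are Hölder continuous in time. The constant depends only on the parameters of the last three assumptions. Linearity, log-concavity, smooth likelihoods and local observability are not needed. Without mixing, the same bound holds for the squared distance to a windowed Bayes estimator. Conversely, on every connected network with $DT_s$ small, some model in the class forces an excess error of order $DT_s$, even with unlimited messages. On networks of bounded degree, one bit per sample is therefore minimax optimal for this class up to a constant factor.**

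***Index Terms*—Distributed estimation, multilevel Monte Carlo, nonlinear filtering, sensor networks.**

## I. Introduction

A sensor network that tracks a moving signal often has time for only one exchange between neighbors before the next sample arrives. Information from distant sensors is then late and, if links carry few bits, also coarse. We ask how much accuracy is lost relative to a fusion center that sees every observation at once, and how fast this loss disappears as the sampling period $T_s$ decreases.

Jakubiec and Ribeiro [1] raised this question for nonlinear systems. Their algorithm takes one dual gradient step per sample on a windowed maximum a posteriori problem and exchanges real vectors. For strongly log-concave models, they bound the limit inferior of the distance to the centralized estimate by a multiple of the change in the log-likelihood gradient between samples. In their linear Gaussian example this change vanishes with $T_s$, but the multiplying factor contains a condition number that diverges. The achievable rate in $T_s$ is thus left open, as is its cost in bits.

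For linear systems in continuous time, consensus filters approach the centralized covariance as their gain grows [2]. Single-bit messages suffice for useful Kalman filters when every transmission is heard by all sensors [3]. The nonlinear filters of [4], [5] use one exchange per sample, but transmit entire distributions. The guarantee in [4] allows changing graphs and requires consecutive likelihoods to agree within a factor $e^{O(T_s)}$, which excludes white Gaussian observation noise. The guarantee in [5] is a bounded gap for finite state spaces. Distributed particle filters [6]–[8] handle general models by aggregating a vector of weights or likelihood parameters across the network for each sample. On the converse side, [9] quantifies the loss caused by propagation delay when the state is static.

This paper determines the order of the loss for estimation of a bounded function of the signal. We require a bounded total information rate, a mixing signal and regular predictions; see (A1)–(A4). With $B$ bits per link and sample, the excess mean squared error (MSE) over the Bayes estimator that uses the entire observation history is
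$$
O\big((D+B^{-1}\log K)\,T_s\big),
$$
uniformly in time. No algorithm improves on order $DT_s$ for all such models. Each sensor needs to know only its own likelihood, and the dimensions of the signal and observations enter only through the constants in the assumptions.

The difficulty is that a nonlinear posterior generally has no finite sufficient statistic. A particle approximation with squared error $T_s$ needs about $1/T_s$ weights, and a one-bit link needs a fixed physical time to carry them. We therefore refresh many weights rarely and coarsely, and a few weights often and precisely. We then correct each stale weight to first order in the missing log-likelihood. This correction is additive over sensors, so each sensor can sum its part over all particles before transmitting anything. The error that remains is of second order, which makes both the variances and the bit rates summable over the refresh scales.

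The construction draws on several known ideas. Multilevel Monte Carlo and the benefit of a first-order correction are developed in [10], [11]. Multilevel methods reduce computation in particle filters [12], [13] and compression bias in distributed learning [14]. Modular coding of sums and decoding with side information come from [15], [16]. We pass from filter stability to uniform error bounds as in [17], and our stability proof adapts the exterior product idea of [18].

Section II states the problem and the algorithm. Section III proves the upper bounds, Section IV proves the lower bound, and Section V concludes. The appendices contain the transmission schedule and the stability estimate.

## II. Problem Formulation

Consider an undirected network of $K\ge2$ sensors with hop distance $d(k,l)$ and diameter $D$. The signal $s^0,s^1,\ldots$ is a Markov chain on a standard Borel space, with initial law $\pi_0$ and transition kernel $P$. It is typically obtained by sampling a continuous time process with period $T_s$. At time $n\ge1$, sensor $k$ observes $x_k^n$. Given the trajectory, the observations are independent across sensors and times, with strictly positive densities $p_k(\cdot\,|s^n)$. We write $x(1{:}t)$ for all observations up to time $t$.

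The goal is to estimate $\varphi(s^t)$ for a measurable function $\varphi$ with values in $[-1,1]$. The centralized minimum MSE estimate is
$$
\varphi^*(t)=\mathbb E[\varphi(s^t)\,|\,x(1{:}t)].
$$
In a distributed algorithm, sensor $k$ receives $x_k^n$, outputs an estimate $\hat\varphi_k(n)$, and sends at most $B$ bits to each neighbor, where $B\ge1$ is an integer. These bits arrive without error before time $n+1$. Sensors share randomness that is independent of the signal and observations. By orthogonality, the excess MSE of sensor $k$ is
$$
\mathcal E_k(t)=\mathbb E\big[(\hat\varphi_k(t)-\varphi^*(t))^2\big].\tag{1}
$$

Fix a reference state $s_\circ$. For a path $\omega=(\omega^n)$, define the local and global log-likelihoods
$$
\Lambda_k(u,v;\omega)=\sum_{n=u+1}^{v}\ln\frac{p_k(x_k^n|\omega^n)}{p_k(x_k^n|s_\circ)},\qquad \Lambda=\sum_k\Lambda_k .\tag{2}
$$
Let $Q_{u,v}f(s)$ be the average of $f(\omega^v)e^{\Lambda(u,v;\omega)}$ over paths of the chain with $\omega^u=s$, with the observations held fixed. The Bayes update of a law $\mu$ from time $u$ to time $v$ is
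$$
\Phi_{u,v}(\mu)(f)=\frac{\mu(Q_{u,v}f)}{\mu(Q_{u,v}1)}.\tag{3}
$$
Thus $\Phi_{v,t}\circ\Phi_{u,v}=\Phi_{u,t}$ and $\varphi^*(t)=\Phi_{0,t}(\pi_0)(\varphi)$.

### A. Distributed Multilevel Filter

The algorithm uses a physical time constant $\tau>0$, which will be the mixing time of the signal. Every sensor knows $\pi_0$, $P$, $\varphi$, the parameters below, and its own likelihood. Set
$$
w=\lceil\log_2K\rceil,\qquad F=2D+\lceil 204\,w/B\rceil .\tag{4}
$$
If $FT_s\ge\tau$, all sensors output zero. Otherwise, let $J$ be the least integer with $2^JFT_s\ge\tau$, and define
$$
M=2^JF,\quad \delta=2^{-J/2},\quad I=\lfloor J/2\rfloor,\quad M_j=2^{-j}M,\quad N_j=\lceil 2^J3^{-j}\rceil .
$$
These choices give
$$
\tau\le MT_s<2\tau,\qquad \delta^2\le FT_s/\tau.\tag{5}
$$

All communication consists of network-wide sums, organized in levels $j=0,\ldots,J$. A sum of level $j$ is released at a multiple of $M_j$ and is known to all sensors $M_j$ samples later. At time $t$, the latest release of level $j$ that is guaranteed to be complete is
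$$
t_j=M_j(\lfloor t/M_j\rfloor-1),\qquad M_j\le t-t_j<2M_j.\tag{6}
$$

Time is covered by overlapping epochs. Epoch $e\ge-3$ starts at time $eM$, lasts $4M$ samples, and has an initial law $\mu_e$. We put $\mu_e=\pi_0$ for $e\le0$. Before time zero, paths are frozen and the summands in (2) are zero. Sums released at negative times involve no data and need no transmission.

We describe one epoch, *measuring time from its start*. At time $M$, the sensors use fresh shared randomness to draw independent paths $\omega_1,\ldots,\omega_{N_0}$ of the chain on $[0,4M]$, started from $\mu_e$. We call these paths particles and denote their law by $\mathsf P_e$. For functions $Z_0,\ldots,Z_I$ of a path, define the multilevel average
$$
\mathcal A[Z_j]=\sum_{j=0}^{I}\frac1{N_j}\sum_{i=1}^{N_j}\big(Z_j(\omega_i)-Z_{j-1}(\omega_i)\big),\qquad Z_{-1}=0 .\tag{7}
$$
The index $j$ inside the brackets is a dummy index. Evaluating (7) requires $Z_j$ only on the first $N_j$ particles.

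**Weight exchange.** For each $j\le I$ and each multiple $u$ of $M_j$ in $[M,4M)$, the network computes at level $j$ the weights
$$
W_j(u;\omega)=\mathbb I\Big\{\max_k|\Lambda_k(0,u;\omega)|\le2^j\Big\}\exp\Big(2^{-w-j}\sum_k\big\lfloor2^{w+j}\Lambda_k(0,u;\omega)\big\rfloor\Big)\tag{8}
$$
of the first $N_j$ particles.

**Share exchange.** For $f\in\{1,\varphi\}$ and $t\in[2M,4M)$, sensor $k$ can compute at time $t$ the scalar share
$$
\lambda_k^f(t)=\mathcal A\Big[f(\omega^t)\,W_j(t_j;\omega)\Big(\frac1K+\Lambda_k(t_j,t;\omega)\Big)\Big].\tag{9}
$$
For each $j\le J$ and each multiple $u$ of $M_j$ in $[2M,4M)$, the network computes at level $j$ the residue of
$$
U^f(u)=\delta\,2^{-w}\sum_k\big\lfloor2^w\lambda^f_k(u)/\delta\big\rfloor\qquad\text{modulo}\qquad R_j=4^{J-j}\delta.\tag{10}
$$

**Estimate.** At time $t\in[3M,4M)$, set $\hat U^f_{-1}=0$. For $j=0,\ldots,J$, let $\hat U_j^f$ be the unique number in $(\hat U^f_{j-1}-R_j/2,\ \hat U^f_{j-1}+R_j/2]$ that is congruent to $U^f(t_j)$ modulo $R_j$. Every sensor outputs $\hat U_J^\varphi/\hat U_J^1$ clipped to $[-1,1]$, or zero if $\hat U_J^1\le0$.

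**Resampling.** If $e\ge0$, at time $2M$ the sensors form
$$
\hat\rho(f)=\mathcal A\big[f(\omega^M)W_j(M;\omega)\big],\qquad \mu_{e+1}=\hat\rho/\hat\rho(1).\tag{11}
$$
The weights (8) are nondecreasing in $j$, so $\hat\rho$ is a nonnegative measure. If it vanishes, $\mu_{e+1}$ is the point mass at $s_\circ$. Time $2M$ of this epoch is time $M$ of the next, so $\mu_{e+1}$ is available when needed.

**Proposition 1:** On a connected network, all sums in (8) and (10), for all epochs together, can be delivered on time with $B$ bits per link, direction and sample.

*Proof:* See Appendix A. ∎

### B. Nonlinear Sensors in Gaussian Noise

The basic example is
$$
x_k^n=h_k(s^n)+\xi_k^n,\qquad \xi_k^n\sim\mathcal N(0,\mathbf I/T_s),\tag{12}
$$
where the noises are independent and $h_k$ is a bounded measurable vector function. The noise scaling is that of sampled white noise, as in [1]. If $\sigma_k$ is the diameter of the range of $h_k$, Gaussian integration gives
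$$
\int p_k(x|s)^\theta p_k(x|s')^{1-\theta}\,dx\le\exp\big(\theta(\theta-1)\sigma_k^2T_s/2\big)\quad\text{for all }\theta>1,\ s,\ s'.\tag{13}
$$

### C. Quantized Observations

Inequality (13) bounds a Rényi divergence, and processing an observation cannot increase that divergence [19]. It therefore holds with the same $\sigma_k$ when the sensor sees only a quantized version of (12), such as a single threshold comparison.

## III. Convergence Properties

We make the following assumptions.

**(A1)** The network is connected, and a rooted spanning tree of depth at most $D$ has been fixed.

**(A2)** Inequality (13) holds for some constants $\sigma_k$. We call $\sigma^2=\sum_k\sigma_k^2$ the total information rate.

**(A3)** For some $\kappa$ and all $n\ge1$, $\ \sup_s|P^n\varphi(s)-\varphi(s)|\le\kappa\sqrt{nT_s/\tau}$.

**(A4)** There are a probability measure $\nu$ and $\epsilon>0$ such that $\epsilon\nu\le P^n(s,\cdot)\le\epsilon^{-1}\nu$ for all $s$ and all $n\ge\tau/T_s$.

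Assumption (A2) is only an upper bound, so sensors may be uninformative about any part of the signal. Assumption (A3) limits how fast predictions change, and it allows jumps. Assumption (A4) asks for mixing over a fixed physical time. For a sampled irreducible finite-state chain, (A3) and (A4) hold with constants independent of $T_s$. The same is true of a smooth nondegenerate diffusion on a compact connected manifold when $\varphi$ is Lipschitz.

**Theorem 1:** If (A1)–(A4) hold, D-MLF satisfies, for every sensor $k$ and every time $t\ge0$,
$$
\mathcal E_k(t)\le C\Big(D+\frac{\log_2K}{B}\Big)\frac{T_s}{\tau},\tag{14}
$$
where $C$ depends only on $\sigma^2\tau$, $\kappa$ and $\epsilon$.

*Proof:* See Section III-A. ∎

If all degrees are at most $\Delta$, then $K\le(\Delta+1)^D$. With $B=1$, the bound is then of order $D\log(\Delta+1)\,T_s/\tau$. The constant in (14) is independent of $K$ when the *total* information rate is fixed. Our proof gives a constant that grows at least exponentially in $\sigma^2\tau$.

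Mixing can be dropped if the benchmark uses a window, as it does in [1].

**Theorem 2:** Assume (A1)–(A3) and $FT_s<\tau$. Run D-MLF with (11) replaced by the prior law $\mu_{e+1}=\pi_0P^{(e+1)M}$. For $t\ge0$, let $e=\lfloor t/M\rfloor-3$, and let $\varphi_W^*(t)$ be the conditional mean of $\varphi(s^t)$ given the observations in $(eM,t]$. Then $\mathbb E[(\hat\varphi_k(t)-\varphi_W^*(t))^2]$ obeys the bound in (14), with $C$ depending only on $\sigma^2\tau$ and $\kappa$.

*Proof:* Here $\varphi_W^*(t)=\Phi_{eM,t}(\mu_e)(\varphi)$. The claim follows from Theorem 3 below, together with (4) and (5). ∎

The window in Theorem 2 lasts between $3\tau$ and $8\tau$, so it does not shrink with $T_s$.

### A. Proof of Theorem 1

We first analyze one epoch and then show that the errors of different epochs do not accumulate.

Let $\mathcal G_e$ be generated by the whole true trajectory, the observations up to time $eM$, and the shared randomness of earlier epochs. The law $\mu_e$ is $\mathcal G_e$-measurable. Given $\mathcal G_e$, the particles of epoch $e$ are i.i.d. and independent of the later observations.

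We write $\|\cdot\|_p$, with $p\ge2$, for the $L^p$ norm conditional on $\mathcal G_e$. All bounds are deterministic, so they also hold unconditionally. Constants $C$ may change from line to line. They depend only on $p$, $\sigma^2\tau$, $\kappa$ and, once (A4) is used, $\epsilon$. In Lemmas 1–3, time is measured from the start of the epoch, and $L(t;\omega)=e^{\Lambda(0,t;\omega)}$.

**Lemma 1:** Under (A2), for every fixed path $\omega$ and $0\le u\le v\le4M$,
$$
\|e^{|\Lambda(u,v)|}\|_p\le C,\qquad \|\Lambda(u,v)\|_p^2\le C\,\frac{v-u}{M},\qquad \|\Lambda_k(u,v)\|_p^2\le C\sigma_k^2\tau .\tag{15}
$$

*Proof:* Let $\ell(s)=\ln[p_k(x_k^n|s)/p_k(x_k^n|s^n)]$, where $s^n$ is the true state. For every real $\theta$,
$$
\mathbb E\,e^{\theta\ell(s)}\le\exp\big((\theta^2+|\theta|)\sigma_k^2T_s/2\big).
$$
For $\theta>1$ this follows from (13). For $\theta<0$ it is (13) with exponent $1-\theta$ and the states interchanged. For $0\le\theta\le1$ it follows from Jensen's inequality.

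A summand of (2) equals $\ell(\omega^n)-\ell(s_\circ)$. Cauchy–Schwarz and independence therefore give
$$
\mathbb E\,e^{\theta\Lambda(u,v)}\le e^{(2\theta^2+|\theta|)a},\qquad a=\sigma^2(v-u)T_s\le2\sigma^2\tau\,\frac{v-u}{M}.
$$
Taking $\theta=\pm p$ proves the first bound. If $a>0$, taking $\theta=\pm a^{-1/2}$ gives $\mathbb E\,e^{|\Lambda|/\sqrt a}\le2e^{2+\sqrt a}$, which proves the second. If $a=0$, then $\Lambda=0$. The same argument for a single sensor proves the third. ∎

A weight of level $j$ is stale by about $2^{-j}M$ samples, which by itself causes an error of order $2^{-j/2}$. The correction in (9) squares this error.

**Lemma 2:** Under (A2), for every fixed path, $j\le I$, $u\in[M,4M)$ and $t\in[2M,4M)$,
$$
\|L(u)-W_j(u)\|_p\le C2^{-j},\qquad \big\|L(t)-W_j(t_j)\big(1+\Lambda(t_j,t)\big)\big\|_p\le C2^{-j}.\tag{16}
$$

*Proof:* Rounding lowers the exponent in (8) by at most $K2^{-w-j}\le2^{-j}$. If the indicator vanishes, then $\sum_k\Lambda_k(0,u)^2>4^j$. Hence
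$$
0\le L(u)-W_j(u)\le L(u)\Big(2^{-j}+4^{-j}\sum_k\Lambda_k(0,u)^2\Big).
$$
By (15), the last sum has $L^{2p}$ norm at most $C\sum_k\sigma_k^2\tau=C\sigma^2\tau$. Hölder's inequality gives the first claim.

With $\Lambda=\Lambda(t_j,t)$, the second difference in (16) equals
$$
L(t_j)(e^\Lambda-1-\Lambda)+\big(L(t_j)-W_j(t_j)\big)(1+\Lambda).
$$
We have $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$. By (6) and (15), $\|\Lambda^2\|_{3p}\le C2^{-j}$. Hölder's inequality and the first claim finish the proof. ∎

**Lemma 3:** Let $Z,Z_0,\ldots,Z_I$ be random functions of a path that are determined by $\mathcal G_e$ and the observations, including future ones. Suppose that $\|Z(\omega)\|_p\le c$ and $\|Z_j(\omega)-Z(\omega)\|_p\le c2^{-j}$ for every fixed $\omega$. Then
$$
\Big\|\mathcal A[Z_j]-\int Z\,d\mathsf P_e\Big\|_p\le Cc\,\delta .\tag{17}
$$

*Proof:* Given $\mathcal G_e$ and the observations, term $j$ of (7) is an average of $N_j$ i.i.d. variables. Apply the Marcinkiewicz–Zygmund inequality conditionally, and then integrate over the observations. The deviation of this term from its conditional mean has norm at most
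$$
CN_j^{-1/2}\sup_\omega\|Z_j(\omega)-Z_{j-1}(\omega)\|_p\le Cc\,\delta\,(\sqrt3/2)^j .
$$
These bounds are summable in $j$. The conditional means telescope to $\int Z_I\,d\mathsf P_e$, which differs from $\int Z\,d\mathsf P_e$ by at most $c2^{-I}\le\sqrt2\,c\delta$ in norm. ∎

**Theorem 3:** Assume (A1)–(A3), and let $\mu_e$ be any $\mathcal G_e$-measurable initial law shared by the sensors. At every absolute time $t\in[(e+3)M,(e+4)M)$,
$$
\|\hat\varphi_k(t)-\Phi_{eM,t}(\mu_e)(\varphi)\|_p\le C\delta.\tag{18}
$$

*Proof:* Measure time from the start of the epoch, and put
$$
\rho_t(f)=\int f(\omega^t)L(t;\omega)\,\mathsf P_e(d\omega).
$$
The target in (18) is $r=\rho_t(\varphi)/\rho_t(1)$. Jensen's inequality and (15) give $\|\rho_t(1)^{\pm1}\|_p\le C$. Fix $f\in\{1,\varphi\}$.

*Accuracy of the sum.* By linearity of (7),
$$
\sum_k\lambda_k^f(u)=\mathcal A\big[f(\omega^u)W_j(u_j)(1+\Lambda(u_j,u))\big],
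$$
with $u_j$ defined as in (6). Rounding in (10) changes this sum by at most $\delta$. Lemmas 2 and 3 yield
$$
\|U^f(u)-\rho_u(f)\|_p\le C\delta,\qquad u\in[2M,4M).\tag{19}
$$

*Regularity in time.* For $u\le t$, the Markov property gives
$$
\rho_t(f)-\rho_u(f)=\int L(u)\Big[f(\omega^t)\big(e^{\Lambda(u,t)}-1\big)+(P^{t-u}f-f)(\omega^u)\Big]d\mathsf P_e .
$$
Frozen steps in the initial epochs only lower the power of $P$. By (15) and (A3), this difference has norm at most $C\sqrt{(t-u)/M}$. Write $U_j=U^f(t_j)$ and $U_{-1}=0$, and note that $t_j\ge2M$. Combining the last bound with (6) and (19) gives
$$
\|U_j-\rho_t(f)\|_p\le C2^{-j/2},\qquad -1\le j\le J.\tag{20}
$$

*Decoding.* Let $\Delta_j=|U_j-U_{j-1}|$. If $\Delta_j<R_j/2$ for all $j$, then $\hat U_J^f=U_J$. Otherwise, let $j$ be the first index with $\Delta_j\ge R_j/2$. Then $\hat U_{j-1}^f=U_{j-1}$ and
$$
|\hat U_J^f-U_{j-1}|\le\sum_{i\ge j}R_i/2\le R_j\le2\Delta_j.
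$$
Since $1\le2\Delta_j/R_j$ at this index, in both cases
$$
|\hat U^f_J-\rho_t(f)|\le|U_J-\rho_t(f)|+\sum_{j=0}^J\big(|U_{j-1}-\rho_t(f)|+2\Delta_j\big)\frac{2\Delta_j}{R_j}.
$$
By (20) with exponent $2p$, summand $j$ has norm at most $C2^{-j}/R_j=C2^{j-J}\delta$. Therefore
$$
\|\hat U_J^f-\rho_t(f)\|_p\le C\delta.\tag{21}
$$

*Normalization.* Let $\zeta=|\hat U_J^\varphi-\rho_t(\varphi)|+|\hat U_J^1-\rho_t(1)|$. If $\zeta\le\rho_t(1)/2$, then $\hat U_J^1\ge\rho_t(1)/2$ and
$$
|\hat\varphi_k-r|\le|\hat U_J^\varphi-r\hat U_J^1|/\hat U_J^1\le2\zeta/\rho_t(1).
$$
Otherwise $|\hat\varphi_k-r|\le2\le4\zeta/\rho_t(1)$. Hölder's inequality and (21) give (18). ∎

We now return to absolute time. The next lemma shows that initial errors are forgotten at a rate independent of $T_s$.

**Lemma 4:** Assume (A2) and (A4), and fix the true trajectory. Let $u\ge0$, $t\ge u+M$ and $n=\lfloor(t-u)/M\rfloor$, and take norms over the observations after $u$. There is $\gamma<1$, depending only on $p$, $\sigma^2\tau$ and $\epsilon$, such that for all fixed laws $\mu,\mu'$,
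$$
\|\Phi_{u,t}(\mu)(\varphi)-\Phi_{u,t}(\mu')(\varphi)\|_p\le C\gamma^n.\tag{22}
$$
Moreover, the function $\beta=Q_{u,t}1/\nu(Q_{u+M,t}1)$ satisfies $\|\beta(s)^{\pm1}\|_p\le C$ for every $s$.

*Proof:* See Appendix B. ∎

We can now prove Theorem 1. If $FT_s\ge\tau$, then $\mathcal E_k(t)\le1\le FT_s/\tau$, which gives (14). Otherwise, let $e=\lfloor t/M\rfloor-3$. If $e\le0$, the target in (18) is already $\varphi^*(t)$. If $e\ge1$, put $\eta_i=\Phi_{(i-1)M,iM}(\mu_{i-1})$ and telescope:
$$
\Phi_{eM,t}(\mu_e)(\varphi)-\varphi^*(t)=\sum_{i=1}^eE_i,\qquad E_i=\Phi_{iM,t}(\mu_i)(\varphi)-\Phi_{iM,t}(\eta_i)(\varphi).\tag{23}
$$

Fix $i$, set $u=iM$ and $n=e-i+3$, and take norms conditional on $\mathcal G_{i-1}$. With $\beta$ as in Lemma 4, define
$$
\psi(s)=\beta(s)\Big[\frac{Q_{u,t}\varphi(s)}{Q_{u,t}1(s)}-\Phi_{u,t}(\eta_i)(\varphi)\Big].
$$
The first term in the bracket is the filter started from the point mass at $s$. Given $\mathcal G_{i-1}$, the laws $\mu_i$ and $\eta_i$ are independent of the observations after $u$. Lemma 4 can thus be applied conditionally on these laws. With Hölder's inequality it gives
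$$
\|\psi(s)\|_p\le C\gamma^n\ \text{ for every }s,\qquad \|E_i\|_p\le C\gamma^n.\tag{24}
$$
Only finitely many exponents are needed, so one $\gamma<1$ serves for all of them.

Let $\hat\rho$ be the measure (11) of epoch $i-1$, and let $\rho=\mu_{i-1}Q_{u-M,u}$. Then $\hat\rho=\hat\rho(1)\mu_i$, even when $\hat\rho$ vanishes, and $\rho=\rho(1)\eta_i$. It follows that $\rho(\psi)=0$ and $\hat\rho(\psi)=E_i\,\hat\rho(\beta)$. Consequently
$$
E_i\,\rho(\beta)=(\hat\rho-\rho)(\psi)-E_i\,(\hat\rho-\rho)(\beta).\tag{25}
$$

Neither $\psi$ nor $\beta$ depends on the particles of epoch $i-1$. For $g\in\{\psi,\beta\}$, we may therefore apply Lemma 3 in that epoch's own time, with $Z=g(\omega^M)L(M)$ and $Z_j=g(\omega^M)W_j(M)$. Its hypotheses follow from (15), (16), (24) and Lemma 4 by Hölder's inequality. We obtain
$$
\|(\hat\rho-\rho)(\psi)\|_p\le C\gamma^n\delta,\qquad\|(\hat\rho-\rho)(\beta)\|_p\le C\delta .
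$$
Jensen's inequality gives $\rho(\beta)^{-1}\le\int[\beta(\omega^M)L(M)]^{-1}d\mathsf P_{i-1}$, whose norm is at most $C$. Dividing (25) by $\rho(\beta)$ and using (24) now yields
$$
\|E_i\|_2\le C\gamma^{e-i+3}\delta .
$$
The sum in (23) therefore has unconditional $L^2$ norm at most $C\delta$. Together with (18), this gives $\mathcal E_k(t)\le C\delta^2$, and (14) follows from (4) and (5). ∎

## IV. Optimality

At time $t$, sensor $k$ cannot know $x_l^n$ if $n>t-d(k,l)$. This constraint is the starting point of [9]. Here we bound its effect on filtering.

**Theorem 4:** Consider model (12) with any Markov signal, and any distributed algorithm on a connected network, with no limit on message size. For $t\ge D$, define
$$
g_l^n=\operatorname{Cov}\big(\varphi(s^t),h_l(s^n)\,\big|\,x(1{:}t-D)\big),\qquad G=T_s\sum_l\sum_{t-d(k,l)<n\le t}\mathbb E|g_l^n|^2 .
$$
Then, with $a=\sigma^2DT_s$,
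$$
\mathcal E_k(t)\ge G-3a^2.\tag{26}
$$

*Proof:* Let $\mathcal F$ be generated by $x(1{:}t-D)$, and let $\mathcal H\supseteq\mathcal F$ be generated by the $x_l^n$ with $n\le t-d(k,l)$. Put $\varphi^\circ=\mathbb E[\varphi(s^t)|\mathcal H]$. The estimate depends only on $\mathcal H$ and on independent randomness, so $\mathcal E_k(t)\ge\mathbb E(\varphi^*(t)-\varphi^\circ)^2$.

Given $\mathcal F$, the mutual information between the trajectory and $\mathcal H$ is at most $a/2$. This follows by convexity, because $a/2$ bounds the Kullback–Leibler divergence between the laws of the additional observations under any two trajectories. Pinsker's inequality then gives
$$
\mathbb E\big(\mathbb E[X|\mathcal H]-\mathbb E[X|\mathcal F]\big)^2\le c^2a\tag{27}
$$
whenever $|X|\le c$ and $X$ is determined by $\mathcal F$ and the trajectory.

With sums over the pairs $(l,n)$ appearing in $G$, define
$$
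Y=T_s\sum(g_l^n)^{T}\big(h_l(s^n)-\mathbb E[h_l(s^n)|\mathcal F]\big),\qquad Y'=T_s\sum(g_l^n)^{T}\xi_l^n .
$$
Since $|g_l^n|\le\sigma_l$, we have $|Y|\le a$. The noises in $Y'$ are independent of $\mathcal H$ and the trajectory, so $\mathbb E(Y+Y')^2\le a^2+G$.

The sum $Y+Y'$ is a function of $x(1{:}t)$, and $\mathbb E[Y|\mathcal F]=0$. Hence
$$
\begin{aligned}
\mathbb E[(\varphi^*(t)-\varphi^\circ)(Y+Y')]&=\mathbb E[(\varphi(s^t)-\varphi^\circ)Y]\\
&=G-\mathbb E\big[(\varphi^\circ-\mathbb E[\varphi(s^t)|\mathcal F])\,\mathbb E[Y|\mathcal H]\big]\ \ge\ G-a^2,
\end{aligned}
$$
where the last step uses (27) for both factors. If $G\ge a^2$, Cauchy–Schwarz gives
$$
\mathcal E_k(t)\ge\frac{(G-a^2)^2}{G+a^2}\ge G-3a^2.
$$
If $G<a^2$, (26) is trivial. ∎

**Corollary 1:** Consider the models that satisfy (A2)–(A4) with $\sigma^2\tau=1/8$, $\kappa=1$ and $\epsilon=1/2$. On every connected network with $DT_s\le\tau/180$, one of these models forces every algorithm to have
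$$
\mathcal E_k(t)\ge\frac{DT_s}{3840\,\tau}\qquad\text{for all }k\text{ and all }t\ge D .
$$
For such networks, the minimax value of $\sup_{k,t}\mathcal E_k(t)$ over this class is therefore of order $DT_s/\tau$ whenever $\log K=O(BD)$. This includes $B=1$ when the degrees are bounded.

*Proof:* Take the stationary symmetric chain on $\{-1,1\}$ with $\mathbb E[s^{n+1}|s^n]=e^{-T_s/\tau}s^n$, and let $\varphi(s)=s$. Assumptions (A3) and (A4) hold with the stated constants and uniform $\nu$. In (12), let $h_l(s)=\sigma_ls/2$. Set $\sigma_l^2=\sigma^2/2$ at two sensors at distance $D$ from each other, and $\sigma_l=0$ elsewhere. Then
$$
g_l^n=\tfrac12\sigma_l\,e^{-(t-n)T_s/\tau}\operatorname{Var}(s^n|\mathcal F).
$$

Let $m=\lceil\tau/T_s\rceil$. The conditional mean of $s^n$ given the observations up to time $n-m$ has magnitude at most $e^{-1}$. By the argument for (27), the remaining observations up to time $n$ add at most $\sigma^2mT_s\le1/4$ to its second moment. Thus $\mathbb E\operatorname{Var}(s^n|\mathcal F)\ge1-e^{-2}-1/4>1/2$, and $\mathbb E|g_l^n|^2\ge\sigma_l^2/(16e^2)$.

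The distances from $k$ to the two informative sensors sum to at least $D$, so $G\ge a/(32e^2)\ge a/240$. Since $a=DT_s/(8\tau)\le1/1440$, (26) gives $\mathcal E_k(t)\ge a/480$. Theorem 1 supplies the matching upper bound. ∎

## V. Conclusion

Under (A1)–(A4), one bit per link and sample tracks the centralized Bayes estimate with an excess MSE proportional to the sampling period, uniformly in time. On networks of bounded degree with $DT_s$ small, the worst-case loss has the same order $DT_s$ as the loss from propagation delay alone.

The result concerns rates, and its constants are large. It does not cover unbounded observation functions, such as linear sensors of a Gaussian signal, or unreliable links. We also do not know whether the term $B^{-1}\log K$ is necessary on networks of large degree.

## Appendix A: Transmission Schedule

*Sums.* Suppose each sensor holds an integer and all sensors want the sum modulo $2^b$. Each sensor sends its parent the bits of its subtree sum, least significant first. Each bit is determined by the corresponding bits of the children's sums and of the sensor's own input, together with a locally stored carry. The root broadcasts the result down the tree. We say that such a sum uses $b$ slots. Slots of different sums can be interleaved by keeping a separate carry for each.

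Divide time into frames of $F$ samples, and group $204w$ slots into $\lceil204w/B\rceil$ packets of at most $B$ slots. A sensor at depth $d$ sends packet $m=0,1,\ldots$ upward at time $m+D-d$ of the frame. The root has that packet at time $m+D$, and all sensors have the result by time $m+2D<F$. Each frame thus provides $204w$ slots.

*Load.* A weight (8) requires two sums. The first counts the sensors that exceed the threshold and uses $w+1$ slots. The second adds the rounded log-likelihoods, with those sensors contributing zero. Its magnitude is at most $2^{2w+2j}$, so it uses $2w+2j+2$ slots. The total is at most $(6+2j)w$.

A residue (10) uses $w+2(J-j)$ slots. At any time, three epochs exchange weights and two epochs exchange two shares each. The load released in one period of level $j$ is therefore at most
$$
b_j=3N_j(6+2j)w\,\mathbb I\{j\le I\}+4\big(1+2(J-j)\big)w .
$$
For $j\le I$ we have $2^J3^{-j}\ge1$, so $N_j\le2^{J+1}3^{-j}$. It follows that
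$$
\sum_{j=0}^Jb_j2^{j-J}\le6w\sum_{j\ge0}(6+2j)(2/3)^j+4w\sum_{i\ge0}(1+2i)2^{-i}=204w.\tag{28}
$$

*Deadlines.* Assign slots to levels in the order $J,J-1,\ldots,0$. A period of level $j$ contains $204w\,2^{J-j}$ slots. The periods are nested, so finer levels occupy at most $\sum_{i>j}b_i2^{i-j}$ of these slots. By (28), at least $b_j$ remain. Every sum is therefore completed within its own period. The schedule does not depend on the data and needs no headers. This proves Proposition 1. ∎

## Appendix B: Proof of Lemma 4

Consider an interval whose length lies in $[M,2M)$. By (A4) and (5), its kernel $Q$ has a density $q(z,z')$ with respect to $\nu$. This density is the product of a transition density in $[\epsilon,1/\epsilon]$ and the average of $e^\Lambda$ over paths with endpoints $z,z'$. Jensen's inequality and Lemma 1 give
$$
\sup_{z,z'}\|q(z,z')^{\pm1}\|_p\le C.\tag{29}
$$
Densities of disjoint intervals are independent, since the true trajectory is fixed.

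For the claim about $\beta$, let $q$ belong to $(u,u+M]$. Then $\beta(s)=\int q(s,z)\,\tilde\nu(dz)$, where $\tilde\nu$ is the probability measure proportional to $Q_{u+M,t}1(z)\,\nu(dz)$. This measure is independent of $q$. Jensen's inequality and (29) give $\|\beta(s)^{\pm1}\|_p\le C$.

For (22), split $(u,t]$ into $n$ intervals with lengths in $[M,2M)$ and densities $q_1,\ldots,q_n$. Let $\langle\cdot\rangle$ denote integration over independent variables $z_0\sim\mu$, $z_0'\sim\mu'$ and $z_i,z_i'\sim\nu$ for $1\le i\le n$. Put
$$
a_i=q_i(z_{i-1},z_i)\,q_i(z'_{i-1},z'_i),\qquad b_i=q_i(z_{i-1},z'_i)\,q_i(z'_{i-1},z_i).
$$
The difference in (22) is
$$
X=S^{-1}\Big\langle\big(\varphi(z_n)-\varphi(z_n')\big)\prod_ia_i\Big\rangle,\qquad S=\Big\langle\prod_ia_i\Big\rangle .
$$

Fix $i\ge1$ and exchange $z_r$ with $z_r'$ for all $r\ge i$. This preserves the measure, swaps $a_i$ with $b_i$, and fixes every other $a_r$ and $b_r$. It also changes the sign of $\varphi(z_n)-\varphi(z_n')$. Averaging over these exchanges gives
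$$
S=\Big\langle\prod_i\frac{a_i+b_i}2\Big\rangle,\qquad SX=\Big\langle\big(\varphi(z_n)-\varphi(z_n')\big)\prod_i\frac{a_i-b_i}2\Big\rangle.\tag{30}
$$

Let $c_i=a_i/b_i+b_i/a_i$, so that $|a_i-b_i|\le(1-1/c_i)(a_i+b_i)$. For every $A>0$,
$$
\prod_i(1-1/c_i)\le e^{-n/A}+A^{-n}\prod_ic_i .
$$
Indeed, if $\prod_ic_i\le A^n$, the arithmetic–geometric mean inequality gives $\sum_i1/c_i\ge n/A$. Otherwise the last term exceeds one. Substituting in (30) yields
$$
|X|\le2e^{-n/A}+2A^{-n}S^{-1}\Big\langle\prod_ic_i\frac{a_i+b_i}{2}\Big\rangle .\tag{31}
$$

Jensen's inequality gives $S^{-1}\le\langle\prod_ia_i^{-1}\rangle$. By (29), Hölder's inequality and independence of the $q_i$, both $S^{-1}$ and the bracket in (31) have $L^2$ norm at most $C_0^n$. Here $C_0$ depends only on $\sigma^2\tau$ and $\epsilon$. Taking $A=2C_0^2$ and applying Cauchy–Schwarz gives
$$
\mathbb E|X|\le2e^{-n/A}+2^{1-n}.
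$$
Since $|X|\le2$, (22) follows for every $p$. ∎
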